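# Exponential Rank Lower Bounds for Approximate Linear Programming in Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming is meant to relieve the curse of dimensionality. De Farias and Van Roy proved that, with suitable basis functions and weights, its error per queue in a network of $d$ queues stays bounded as $d$ grows. We construct networks in their class for which this error cannot be made small unless the approximation has separation rank exponential in $d$. In particular, exponentially many monomials, tensor-product splines or Fourier features are needed, however they are tailored to the network. The bounds concern the program with all of its constraints. They are unconditional and hold at every state, hence for all state-relevance weights.

The networks have finite buffers, unit service times, bounded degree and load at most $1/2$. With linked servers and a discount factor near one, the program recovers an arbitrarily small fraction of the optimal cost. With independent scheduling decisions (unit buffers) or routing decisions (any buffer size), it misses a fixed amount. Yet in each case a constant function approximates the cost-to-go function with mean error $O(d^{-1/2})$ under product weights.

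## 1 Introduction

The cost-to-go function of a network of $d$ queues takes exponentially many numbers to tabulate. Approximate linear programming, introduced by Schweitzer and Seidmann [15], replaces the table by a combination of basis functions. Its constraints force this combination to lie below the optimal cost, and its objective pushes the combination up.

De Farias and Van Roy [4] gave a general error bound for the method and examined how it scales. For networks whose cost is the average queue length, they showed that a linear Lyapunov function keeps the error below a constant independent of $d$ [4, Section 5.3]. That argument uses only affine basis functions, and the constant is not small. One would hope to reduce it, uniformly in $d$, by enriching the basis. Their experiments use polynomials, and their closing section suggests splines and neural networks.

We show that, for a broad class of architectures, no enrichment of subexponential size achieves this on all such networks. We measure an approximation by its *separation rank*: the number of products needed to express it when the queues are split into two sets, maximized over splits. Our contributions are as follows.

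- We prove that a feasible function of small rank remains, up to a small error, a lower bound on cost when independent arrivals are replaced by suitably pseudorandom ones. The function may depend on the network in any way, and its coefficients may be arbitrarily large.

- For every $\epsilon>0$ and buffer size, we construct networks with linked servers in which every feasible function of rank at most $e^{\gamma d}$ is at most $\epsilon J^*$ at every state. Here $J^*$ is the optimal cost-to-go function, $\gamma>0$ is a constant, the discount factor is close to one, and $d$ is large. Up to a term independent of the horizon, such functions do no better than an affine one.

- We show that a gap independent of $d$ remains, for every discount factor, when decisions are not linked. One construction is a multiclass scheduling problem with unit buffers. Another is a routing problem with buffers of any size.

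Earlier negative results are of a different kind. Petrik and Zilberstein [13] and Desai et al. [5] show that the constraints can make a given basis perform poorly, and they propose relaxations. Papadimitriou and Tsitsiklis [12] prove that exact control of queueing networks is intractable. Allender et al. [1] rule out succinct approximate value functions for general factored problems, and Shah et al. [16] rule out efficient low-delay scheduling, both under complexity assumptions. We know of no earlier unconditional exponential lower bound for approximate linear programming in queueing networks at a fixed discount factor. Ours applies to local bases [8], to random Fourier bases [11], and to any rule for selecting state-relevance weights, such as that of Li et al. [10].

Several of our tools come from pseudorandomness. The link between limited independence and one-sided polynomial approximation appears in Bazzi [2]. Lemma 4.1 is a version of the theorem of Haramaty, Lee and Viola [9] that limited independence plus noise fools products; see also [6]. Lemma 5.1 is the standard expander construction of limited independence [17], and sparse parity constraints are a familiar source of relaxation gaps [7, 14]. What we add is the passage to nonnegative low-rank functions with unbounded coefficients, its propagation through Bellman's inequality, and the networks.

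Section 2 sets out the model, and Section 3 discusses separation rank. Section 4 contains the general bound, which Section 5 applies to three families of networks. Section 6 describes limitations and open issues. Omitted proofs are in the appendix.

## 2 Queueing Networks and Linear Programming

We consider discrete-time networks with state space $\mathcal S=\{0,\ldots,B\}^d$, finite action sets $\mathcal A_x$ and transition kernels $P_a$. Within a period, departures precede arrivals. As in [4], a job that finds its queue full is discarded, and the cost per period is

$$g(x)=\frac{|x|}{d}=\frac1d\sum_{i=1}^d x_i.$$

For a discount factor $\alpha\in(0,1)$, the function $J^*$ is the fixed point of

$$(TJ)(x)=\min_{a\in\mathcal A_x}\{g(x)+\alpha(P_aJ)(x)\}.$$

Call $J$ *feasible* if $TJ\ge J$. Every feasible function satisfies $J\le J^*\le B/(1-\alpha)$. Given a matrix $\Phi$ of basis functions and a probability distribution $c$ of state-relevance weights, the approximate LP is

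$$\max\ c'\Phi r\qquad\text{s.t.}\quad T\Phi r\ge\Phi r.$$

The error of a solution $\tilde r$ is $\|J^*-\Phi\tilde r\|_{1,c}=c'(J^*-\Phi\tilde r)$.

The result of [4, Section 5.3] is the following. Suppose that at most $Ad$ jobs enter per period in expectation, that $c(x)\propto\xi^{|x|}$ with $0<\xi<1$, and that the span contains $1$ and $g$. Then the error is bounded in terms of $\alpha$, $A$ and $\xi$ alone. All our networks satisfy the arrival condition with $A=1$.

Our networks share one arrival mechanism. There are $M$ disjoint *cells*, each containing $q$ *entry queues* indexed by $\mathbb Z_q$. In every period, each cell $v$ receives an independent uniform *label* $s_v\in\mathbb Z_q$ and tosses a fair coin. On heads, a job arrives at its entry queue $s_v$, and we write $w_v=s_v$. On tails, we write $w_v=\emptyset$. Let $\pi$ be the law of $w$.

These arrivals come last in the period. All other events first produce an intermediate state $y$ with law $Q_a(x,\cdot)$. The next state, denoted $y\oplus w$, results from adding the arrivals $w$ and discarding overflow.

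## 3 The Role of Separation Rank

Counting arbitrary basis functions cannot give a lower bound, since $J^*$ could be one of them. We use a variant of the separation rank of [3].

**Definition 3.1.** *The rank of $J:\mathcal S\to\mathbb R$ is the least $K$ such that, for every set $I$ of queues, there are functions $f_i,h_i$ with*

$$J(x)=\sum_{i=1}^K f_i(x_I)\,h_i(x_{I^c}).$$

**Lemma 3.1.** *Rank is subadditive and is not increased by scalar multiplication. Moreover:*

1. *A product $\prod_i\varphi_i(x_i)$ has rank at most $1$.*
2. *The function $\cos(\omega'x+\theta)$ has rank at most $2$.*
3. *Any function of $\ell$ queue lengths has rank at most $(B+1)^\ell$.*
4. *Any function of $\ell$ linear forms with integer coefficients in $[-L,L]$ has rank at most $(2LBd+1)^\ell$.*

The first item covers monomials of every degree, exponentials, tensor-product splines, isotropic Gaussians and indicators of boxes. Any combination of $K$ of these has rank at most $K$.

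The last item covers functions of a few integer-weighted workloads. It also covers neural networks with one hidden layer and quantized input weights, whatever their activations, biases and output weights.

A full table consists of $(B+1)^d$ rank-one functions. For fixed $B$, a lower bound exponential in $d$ therefore has the best possible order in the exponent.

## 4 A Bound on Feasible Functions of Small Rank

A random vector in $\mathbb Z_q^M$ is *$k$-wise uniform* if every set of at most $k$ coordinates is jointly uniform.

**Definition 4.1.** *A $k$-wise scenario from $x$ is a random sequence $x_0=x,a_0,y_1,s_1,w_1,x_1,a_1,\ldots$ with $a_t\in\mathcal A_{x_t}$ and $x_t=y_t\oplus w_t$. Conditionally on the terms that precede it:*

- *$y_{t+1}$ has law $Q_{a_t}(x_t,\cdot)$;*
- *$s_t$ is $k$-wise uniform;*
- *$w_t$ is obtained from $s_t$ by independent fair coins, as in Section 2.*

*The cost of the scenario is $\mathrm E\sum_{t\ge0}\alpha^tg(x_t)$.*

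Every policy, run with the true arrivals, gives a scenario. In other scenarios the labels and the next action are generated together, so that jobs tend to arrive where the controller wants them. Our main theorem says that a feasible function of small rank cannot exclude this cooperation.

**Theorem 4.1.** *Fix an integer $m\ge1$ and let $\gamma_0=1/(24m^3)$. Suppose that $M$ is sufficiently large in terms of $m$ and that $k\ge M/m$. If $J$ is feasible and has rank at most $e^{\gamma_0M}$, then every $k$-wise scenario from any state $x$ satisfies*

$$J(x)\le \mathrm E\sum_{t\ge0}\alpha^tg(x_t)+\frac{2Be^{-\gamma_0M}}{(1-\alpha)^2}.$$

The proof rests on two lemmas. Partition the cells into $m$ blocks of at most $k$ cells each. Let $\nu$ be the law of $w$ produced by any $k$-wise uniform label vector, and put

$$\eta=2m\,2^{-k/(4m)}.$$

**Lemma 4.1.** *If $f_l$ depends only on block $l$ of $w$ and $|f_l|\le1$ for $l=1,\ldots,m$, then*

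$$\Big|\mathrm E_\nu\prod_l f_l-\mathrm E_\pi\prod_l f_l\Big|\le\eta.$$

This does not suffice for linear programming, whose solutions may involve enormous coefficients that cancel. The second lemma uses nonnegativity in place of a bound on coefficients.

**Lemma 4.2.** *Let $f\ge0$ be a function of $w$. Suppose that, for each block, $f$ is a sum of $K$ products of a function of that block and a function of the other cells. If $\epsilon>0$ satisfies $\eta(mK^2/\epsilon)^m\le\epsilon$, then*

$$\mathrm E_\nu\min(f,1)\le \mathrm E_\pi f+2\epsilon.$$

**Proof of Theorem 4.1.** Put $C=B/(1-\alpha)$ and define

$$V=1-J/C,\qquad U=\min(V,1),\qquad R=(B-g)/C.$$

Then $V\ge0$ and $0\le R\le1-\alpha$. Feasibility says that $V(x)\ge R(x)+\alpha(P_aV)(x)$ for all $a\in\mathcal A_x$.

Let $\epsilon=e^{-\gamma_0M}$. The rank $K$ of $V$ is at most $2e^{\gamma_0M}$, so

$$\frac{\eta}{\epsilon}\Big(\frac{mK^2}{\epsilon}\Big)^m\le 2m(4m)^m\exp\Big[-M\Big(\frac{\ln2}{4m^2}-(3m+1)\gamma_0\Big)\Big].$$

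Since $(3m+1)\gamma_0\le1/(6m^2)<(\ln2)/(4m^2)$, the right side is at most $1$ for large $M$.

For each $y$, the function $w\mapsto V(y\oplus w)$ meets the hypothesis of Lemma 4.2: take $I$ to be the entry queues of a block. Apply the lemma conditionally on the history through $y_{t+1}$, and then average over $y_{t+1}$. Writing $\mathrm E_t$ for expectation given the history through $a_t$, we obtain

$$\mathrm E_tU(x_{t+1})\le(P_{a_t}V)(x_t)+2\epsilon.$$

Hence

$$V(x_t)\ge R(x_t)+\alpha\,\mathrm E_tU(x_{t+1})-2\epsilon.$$

The right side is at most $1$, so the inequality also holds with $U(x_t)$ on the left. Iterating gives

$$V(x)\ge\mathrm E\sum_{t\ge0}\alpha^tR(x_t)-\frac{2\epsilon}{1-\alpha}=1-\frac1C\,\mathrm E\sum_{t\ge0}\alpha^tg(x_t)-\frac{2\epsilon}{1-\alpha}.$$

Substituting the definition of $V$ proves the theorem. □

The conclusion holds at each state. It therefore survives re-solving the program with new weights or new bases of the stated rank, and taking the pointwise maximum of all the solutions.

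## 5 Application to Controlled Queueing Networks

We now need networks in which some scenario costs less than the optimal policy. All three constructions use the following layout.

**Lemma 5.1.** *Let $D\ge2$ and $M=Dn$. There are three partitions of the cells, each into $n$ groups of size $D$, with the following property. Let $u_1(v),u_2(v),u_3(v)$ be the groups containing $v$. If $z$ is uniform on $\mathbb Z_q^{3n}$, then the vector*

$$S_v(z)=z_{u_1(v)}+z_{u_2(v)}+z_{u_3(v)}$$

*is $k$-wise uniform for $k=\lfloor n/(66D)^2\rfloor$.*

We hold $D$ and $q$ fixed and let $n$ grow. In each construction $d/M$ is constant, and each queue interacts directly with a bounded number of others. Theorem 4.1 thus supplies $\gamma>0$, depending only on $D$ and $q$, such that for large $d$,

$$J(x)\le\text{cost of any $k$-wise scenario from }x+\Delta_d,\qquad \Delta_d=\frac{2Be^{-\gamma d}}{(1-\alpha)^2}, \tag{1}$$

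whenever $J$ is feasible and has rank at most $e^{\gamma d}$.

To bound true costs from below we use a standard consequence of Hoeffding's lemma. If each of $Y_1,\ldots,Y_N$ is a sum of at most $M$ independent mean-zero variables in $[-1,1]$, then

$$\mathrm E\max_iY_i\le\sqrt{2M\ln N}. \tag{2}$$

### 5.1 A Network with Linked Servers

Each cell is a station consisting of its $q$ entry queues and one server, so $d=qM$. Each group has a dial with $q$ positions, and an action is a setting $z\in\mathbb Z_q^{3n}$ of the dials. Server $v$ removes one job from its queue $S_v(z)$ if that queue is nonempty. Uniformly random settings offer each queue service at twice its arrival rate.

After any transition, each queue is nonempty with probability at least $1/(2q)$. It follows that the affine function

$$J_0(x)=g(x)+\frac{\alpha}{2q(1-\alpha)}$$

is feasible.

**Theorem 5.1.** *Let $q$ be even and $D=\lceil 30000\,q\ln q\rceil$. There is $\gamma>0$ such that the following holds for all large $d$, all $B$ and $\alpha$, and every state $x$. The optimal cost satisfies*

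$$J^*(x)\ge\frac{\alpha^{q/2}}{10(1-\alpha)},$$

*whereas every feasible $J$ of rank at most $e^{\gamma d}$ satisfies*

$$J(x)\le J_0(x)+qB(B+1)+\Delta_d.$$

**Proof.** Let $\ell=q/2$ and $t\ge\ell$. A queue is nonempty at time $t$ if it receives an arrival in $w_{t-\ell+1},\ldots,w_t$ and is selected by none of $a_{t-\ell+1},\ldots,a_{t-1}$.

Fix these actions, and let $X_v$ be the fraction of queues at station $v$ that meet both conditions. At least half of its queues are never selected. Under the true arrivals, the $X_v$ are independent and

$$\mathrm EX_v\ge\tfrac12\big(1-(1-\tfrac1{2q})^{q/2}\big)\ge\tfrac12(1-e^{-1/4})>0.11.$$

Under any policy, $g(x_t)$ is at least the minimum of $M^{-1}\sum_vX_v$ over at most $q^{3n\ell}$ action sequences. By (2),

$$\mathrm Eg(x_t)\ge0.11-\sqrt{3q\ln q/D}\ge0.1.$$

Summing over $t\ge\ell$ proves the first claim.

For the second, choose $a_0$ arbitrarily. At each $t\ge1$, draw a fresh uniform $z_t$ and set $s_t=S(z_t)$ and $a_t=z_t$. By Lemma 5.1 this is a $k$-wise scenario.

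Every new job joins the queue about to be served, so $y_{t+1}\le y_t$ componentwise. A positive component decreases whenever its queue is selected and no job arrives, which has conditional probability $1/(2q)$. Each component therefore spends at most $2q$ periods in expectation at each positive level, and

$$\sum_{t\ge1}\mathrm Eg(y_t)\le qB(B+1).$$

Also $\mathrm Eg(x_t)\le\mathrm Eg(y_t)+1/(2q)$ for $t\ge1$. The scenario thus costs at most $J_0(x)+qB(B+1)$, and (1) completes the proof. □

**Corollary 5.1.** *Given $\epsilon>0$ and $B$, take an even $q>5/\epsilon$. For every $\alpha$ sufficiently close to one and all sufficiently large $d$, every feasible function of rank at most $e^{\gamma d}$ satisfies $J\le\epsilon J^*$.*

**Proof.** Multiply the two bounds by $1-\alpha$. Letting $d\to\infty$ and then $\alpha\to1$, they tend to $1/10$ and $1/(2q)$, uniformly in $x$. □

### 5.2 A Multiclass Scheduling Problem

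We next remove the links, so that each server chooses freely among its own nonempty queues. Take $B=1$ and $q=2$. We write $\mathbb Z_2$ multiplicatively as $\{\pm1\}$, so that $S_v(z)$ is a product of three signs. All services take one period, and a server with work may not idle.

Besides its two entry queues, cell $v$ has eight *exit queues* $(v,\tau)$, where $\tau\in\{\pm1\}^3$. Each of these ten queues has its own server. A job served at the entry queue of sign $s$ moves to a uniformly chosen exit queue of its cell with $\tau_1\tau_2\tau_3=s$. A job served at an exit queue leaves.

Each group $u$ has a *scheduling server* with two queues, marked $+1$ and $-1$. Each of these independently receives an exogenous job with probability $1/4$ per period. If $u$ belongs to partition $j$, a job served from its queue of sign $\sigma$ moves to a uniformly chosen one of the $4D$ queues $(v,\tau)$ with $v\in u$ and $\tau_j=\sigma$. All routing draws are independent. In total, $d=10M+6n\le16M$.

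**Theorem 5.2.** *Let $D=7\cdot2^{28}$. There are absolute constants $\gamma,\delta>0$ such that, for all large $d$ and all $\alpha$, every feasible $J$ of rank at most $e^{\gamma d}$ satisfies*

$$J(x)\le J^*(x)-\frac{\delta\alpha^2}{1-\alpha}+\Delta_d\qquad\text{for all }x.$$

**Proof.** Let $\sigma_u\in\{0,\pm1\}$ be the sign served by server $u$, with $0$ meaning that it is empty. Fix a cell and abbreviate $\sigma_{u_j(v)}$ to $\sigma_j$. Let $N_v$ be the total content of its entry queues, and let $b_v$ be the content of the $+1$ queue minus that of the $-1$ queue. Exit queue $(v,\tau)$ is empty in the next period with probability

$$\Big(1-\frac{N_v+b_v\tau_1\tau_2\tau_3}{8}\Big)\prod_{j=1}^3\Big(1-\frac{|\sigma_j|+\sigma_j\tau_j}{8D}\Big).$$

Summing over $\tau$, the expected number of jobs in the cell's exit queues in the next period is

$$8-(8-N_v)\prod_{j=1}^3\Big(1-\frac{|\sigma_j|}{8D}\Big)-\frac{b_v\sigma_1\sigma_2\sigma_3}{(8D)^3}. \tag{3}$$

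The totals $N_v$ and the total contents of the scheduling servers form a Markov chain with the same law in every scenario from $x$. They also determine each $|\sigma_u|$. By (3), every scenario therefore costs

$$\bar J(x)-\frac1{d(8D)^3}\sum_{t\ge0}\alpha^{t+1}\mathrm EY_t, \tag{4}$$

where $\bar J$ does not depend on the scenario and $Y_t$ is the value of $\sum_vb_v\sigma_1\sigma_2\sigma_3$ at time $t$.

Under the true arrivals and for $t\ge1$, the $b_v$ are independent and symmetric. There are at most $3^{3n}$ vectors $\sigma$, so (2) gives, for every policy,

$$\mathrm EY_t\le M\sqrt{7/D}=2^{-14}M.$$

Now construct a scenario that starts with an optimal action. At each $t\ge1$, draw fresh uniform signs $z$. Call a cell *free* if each of its three scheduling servers holds two jobs in $y_t$. Give each free cell the label $S_v(z)$, and give the other cells independent uniform labels. These labels are conditionally $k$-wise uniform. Every scheduling server $u$ holding two jobs serves sign $z_u$.

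A free cell contributes $1/2$ to $Y_t$ in expectation, and any other cell contributes $0$. Each cell is free with probability at least $4^{-6}$, so $\mathrm EY_t\ge2^{-13}M$. The theorem follows from (4) and (1), with $\delta=2^{-18}(8D)^{-3}$. □

Since $J^*\le1/(1-\alpha)$ here, the relative error is at least $\delta\alpha^2$ in the limit of large $d$.

### 5.3 A Routing Problem with Arbitrary Buffers

The gap in Theorem 5.2 comes from overflow at the exit queues. Waiting can produce one as well.

Keep the same cells, now with any buffer size $B$, and make two changes involving a small $p>0$. First, a job served at an entry queue proceeds to an exit queue only with probability $p$, and otherwise leaves. Second, each scheduling server is replaced by an exogenous stream. In every period the controller chooses $\sigma_u\in\{\pm1\}$ for stream $u$. With probability $Dp$, the stream then produces one job, which is routed according to $\sigma_u$ as before. Thus $d=10M$.

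**Theorem 5.3.** *Let $D=112$. For every $\alpha$ and $B$ there are $p,\gamma,\delta>0$ such that, for all large $d$, every feasible $J$ of rank at most $e^{\gamma d}$ satisfies*

$$J(x)\le J^*(x)-\delta+\Delta_d\qquad\text{for all }x.$$

Two lemmas take the place of formula (3). Let $\zeta$ denote the state of one cell, $b$ the difference between its entry queues, and $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ the signs of its streams. Call $\zeta$ *quiet* if the entry queues hold at most one job in total and each exit queue holds at most one.

**Lemma 5.2.** *There are a function $\varphi$ of the cell state and a scalar $\kappa$, with $\kappa/p^4$ tending to a nonzero limit as $p\to0$, such that*

$$\Gamma(\zeta,\sigma)=|\zeta|+\alpha\,\mathrm E[\varphi(\zeta_{\rm next})\mid\zeta,\sigma]-\varphi(\zeta)$$

*has the following properties. If $\zeta$ is quiet, then $\Gamma=\kappa b\sigma_1\sigma_2\sigma_3$. Otherwise, $\min_\sigma\Gamma=0$ and $\max_\sigma\Gamma\le30Bp/(1-\alpha)$.*

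Call a cell *clear* at time $t$ if, in $y_t$, its entry queues are empty and each exit queue holds at most one job. Otherwise call it *congested*. A clear cell is quiet in $x_t$.

**Lemma 5.3.** *If $p\le1/D$, there is $t_0\ge1$, depending only on $p$ and $B$, with the following property. In every scenario and at every $t\ge t_0$, a given cell is congested with probability at most $65p^2$. Two given distinct cells are both congested with probability at most $(65p^2)^2$.*

**Proof of Theorem 5.3.** In any scenario with $k\ge1$, each single cell has the correct conditional transition law. By telescoping, the scenario costs

$$\frac1d\Big[\sum_v\varphi(x_v)+\sum_{t\ge0}\alpha^t\,\mathrm EZ_t\Big], \tag{5}$$

where $x_v$ is the initial state of cell $v$ and $Z_t$ is the sum of $\Gamma$ over cells at time $t$.

Consider an optimal policy under the true arrivals. Given $y_t$, the values $b_v$ of the clear cells are independent and symmetric, so (2) applies to them. Every other cell has $\Gamma\ge-|\kappa|$. Since $\sqrt{7/D}=1/4$,

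$$\mathrm EZ_t\ge-|\kappa|M\big(\tfrac14+65p^2\big),\qquad t\ge t_0. \tag{6}$$

Construct a scenario that follows this policy, with independent labels, before time $t_0$. From then on, draw fresh uniform signs $z$ in each period. Call a cell *free* if every cell in its three groups is clear. Give each free cell the label $-\operatorname{sign}(\kappa)S_v(z)$, and give the other cells independent uniform labels.

After the arrivals, each congested cell selects three signs minimizing its $\Gamma$. A stream whose group contains exactly one congested cell uses the sign selected by that cell. Every other stream $u$ uses $z_u$.

A free cell contributes $-|\kappa|/2$ in expectation, and each cell is free with probability at least $1-195Dp^2$. Any other clear cell contributes zero in expectation, because its label is conditionally independent of the action. A congested cell contributes at most zero unless it shares a group with another congested cell. That event has probability $O(p^4)$, and the contribution is then $O(p)$. Consequently,

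$$\mathrm EZ_t\le M\Big[-\frac{|\kappa|}{2}(1-195Dp^2)+O(p^5)\Big],\qquad t\ge t_0, \tag{7}$$

where the implied constant depends only on $\alpha$ and $B$.

Since $|\kappa|$ is of exact order $p^4$, the right side of (6) exceeds that of (7) by at least $M|\kappa|/8$ when $p$ is small. The theorem follows from (5) and (1), with $\delta=\alpha^{t_0}|\kappa|/(80(1-\alpha))$. □

### 5.4 Comparison with Unconstrained Approximation

In the norm that the approximate LP minimizes, these cost-to-go functions are easy to approximate.

**Lemma 5.4.** *In each of the three families, every product distribution $c$ satisfies*

$$\|J^*-c'J^*\|_{1,c}\le\sqrt{\operatorname{Var}_cJ^*}\le\frac{(8D+2)B}{(1-\alpha)\sqrt d}.$$

Take the geometric weights of [4], parameters as in Corollary 5.1 or Theorems 5.2 and 5.3, and any basis that contains $1$ and $g$ and whose ranks sum to at most $e^{\gamma d}$. The best approximation in the span has error $O(d^{-1/2})$. The error of the approximate LP is bounded above by [4] and bounded away from zero by our theorems.

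Thus the dependence on $d$ in the network bound of [4] is exact for all these bases. Moreover, the weighted maximum norm in [4, Theorem 4.2] cannot be replaced by a $c$-weighted $L_1$ or $L_2$ norm with a factor independent of $d$.

## 6 Closing Remarks and Open Issues

A feasible function certifies a lower bound on cost. When its rank is small, the certificate also covers arrivals that are correlated with the controller's decisions. In the networks above, excluding such arrivals takes exponential rank.

The results have limits. The networks are built for the purpose, and many events occur per period, as [4, Section 5.3] allows. The constants $\gamma$ and $\delta$ are very small, so the theorems say nothing about networks of the size tested in [4]. We bound approximation error and make no claim about the cost of greedy policies. General deep neural networks need not have small rank and are not covered.

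Programs that sample constraints, as in the experiments of [4], or that relax them [5, 13], also fall outside our theorems. Our results suggest that dropping constraints may be needed for accuracy as well as for speed, and it would be useful to know when it suffices. Two further questions are whether Theorem 5.2 extends to large buffers, and whether unlinked servers in heavy traffic can produce the unbounded ratio of Corollary 5.1.

## A Proofs

**Proof of Lemma 3.1.** The first assertion and item 1 are immediate. Item 2 is the addition formula for the cosine. For items 3 and 4, fix $I$. The function depends on $x_I$ only through the relevant coordinates in $I$, or through the partial sums of the linear forms over $I$. This statistic takes at most the stated number of values, and summing over their indicators gives the decomposition. □

**Proof of Lemma 4.1.** Put $F_l(s)=\mathrm E[f_l(w)\mid s]$. The coins are independent, so $\mathrm E[\prod_lf_l\mid s]=\prod_lF_l(s)$.

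Let $\mathcal R$ be the random set of cells in block $l$ that receive a job. Then $F_l=\mathrm E_{\mathcal R}F_{l,\mathcal R}$, where $F_{l,\mathcal R}$ depends only on $s_{\mathcal R}$ and is bounded by $1$.

Expand these functions in characters of $\mathbb Z_q^M$, and let the degree of a character be the number of coordinates it involves. A character $\chi$ can occur in $F_{l,\mathcal R}$ only if all its coordinates lie in $\mathcal R$. By Cauchy–Schwarz,

$$|\hat F_l(\chi)|^2\le2^{-\deg\chi}\,\mathrm E_{\mathcal R}|\hat F_{l,\mathcal R}(\chi)|^2.$$

Write $F_l=L_l+H_l$, where $L_l$ collects the terms of degree at most $k/(2m)$. Both parts are real. Under uniform $s$, Parseval's identity gives $\mathrm EL_l^2\le1$ and $\mathrm EH_l^2\le2^{-k/(2m)}$. Furthermore,

$$\prod_lF_l-\prod_lL_l=\sum_l\Big(\prod_{j<l}L_j\Big)H_l\Big(\prod_{j>l}F_j\Big).$$

The functions $H_l^2$, $\prod_{j<l}L_j^2$ and $\prod_lL_l$ have degree at most $k$. Their expectations under any $k$-wise uniform law therefore equal those under the uniform law, where the blocks are independent. Using $|F_j|\le1$ and Cauchy–Schwarz, each term of the sum has expected absolute value at most $2^{-k/(4m)}$.

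Hence $\mathrm E_\nu\prod_lf_l$ and $\mathrm E_\pi\prod_lf_l$ are both within $m2^{-k/(4m)}$ of the same number, $\mathrm E\prod_lL_l$. □

**Proof of Lemma 4.2.** We may assume $0<\mathrm E_\pi f\le1$. Indeed, $\pi$ has full support, and the claim is trivial in the other cases.

Let $\pi_l$ be the marginal of $\pi$ on block $l$. Let $\mathcal U_l$ be the span of the functions of that block obtained from $f$ by fixing all other cells. Then $\dim\mathcal U_l\le K$. Projecting onto $\mathcal U_l$ in the $l$th variable leaves $f$ unchanged, so

$$f\in\mathcal U_1\otimes\cdots\otimes\mathcal U_m.$$

By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Choose such a basis $(f_{l,i})_i$ for $\mathcal U_l\subseteq L_1(\pi_l)$. By the Hahn–Banach theorem, its coordinate functionals are given by integration against functions $h_{l,i}$ with $|h_{l,i}|\le1$.

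The coefficient of $\prod_lf_{l,i_l}$ in $f$ is therefore $\mathrm E_\pi[f\prod_lh_{l,i_l}]$. Because $f\ge0$, its absolute value is at most $\mathrm E_\pi f\le1$.

Let $G$ be the event that $|f_{l,i}|\le mK/\epsilon$ for all $l$ and $i$. Each block has at most $k$ cells, so its marginal under $\nu$ is also $\pi_l$. Markov's inequality and a union bound give $\nu(G^c)\le\epsilon$.

The indicator of $G$ is a product over blocks. Thus $f1_G$ is a combination of at most $K^m$ products over blocks, with coefficients bounded by $1$ and factors bounded by $mK/\epsilon$. Lemma 4.1 gives

$$|\mathrm E_\nu f1_G-\mathrm E_\pi f1_G|\le\eta(mK^2/\epsilon)^m\le\epsilon.$$

Using $f\ge0$ again,

$$\mathrm E_\nu\min(f,1)\le\mathrm E_\nu f1_G+\epsilon\le\mathrm E_\pi f+2\epsilon.\qquad\square$$

**Proof of Lemma 5.1.** Choose the three partitions independently and uniformly. Call a set of $j$ cells *bad* if no group contains exactly one of them.

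Take $1\le j\le k$ and reveal the groups of these cells one at a time in one partition. Each cell falls in a previously used group with conditional probability at most $j(D-1)/(M-n)=j/n$. For a bad set this happens at least $j/2$ times, an event of probability at most $2^j(j/n)^{j/2}$. The probability that some nonempty set of at most $k$ cells is bad is therefore at most

$$\sum_{j=1}^k\binom Mj8^j(j/n)^{3j/2}\le\sum_{j=1}^k\big(8eD\sqrt{j/n}\big)^j\le\sum_{j\ge1}3^{-j}<1.$$

Fix partitions with no such bad set. Consider a nontrivial character of $S(z)$ involving at most $k$ cells. Some $z_u$ occurs in exactly one of these cells, hence with a nonzero coefficient modulo $q$. The character has mean zero, which proves $k$-wise uniformity. □

**Proof of Lemma 5.2.** Consider a single cell with cost $|\zeta|$. Each of its three streams independently sends it a job with probability $p$. Require $\sigma$ to be uniformly random in quiet states, and allow any $\sigma$ in other states. Let $\varphi$ be the optimal cost-to-go function of this finite problem. It is continuous in $p$ and takes values in $[0,10B/(1-\alpha)]$.

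In a state that is not quiet, Bellman's equation gives $\min_\sigma\Gamma=0$. The action matters only when a stream sends a job, which has probability at most $3p$. This gives the bound on $\max_\sigma\Gamma$.

Now let $\zeta$ be quiet. Then $\Gamma(\zeta,\cdot)$ has mean zero, and every job present leaves its queue during the period. Regard the job in the entry queues, if there is one, as a fourth sender with sign $\sigma_4=b$. Let $h_I$ be the expected value of $\varphi(\zeta_{\rm next})$ given that exactly the senders in $I\subseteq\{1,2,3,4\}$ deliver jobs to the exit queues. It depends only on $(\sigma_j)_{j\in I}$.

For each $j\le3$, the cell problem is invariant under flipping $\tau_j$, flipping $\sigma_j$ and exchanging the entry queues. Hence $h_I$ is unchanged when an even number of the four signs are flipped. It follows that $h_I$ is constant if $|I|\le3$, and that

$$h_{\{1,2,3,4\}}=\text{constant}+\lambda\sigma_1\sigma_2\sigma_3\sigma_4.$$

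Here $\lambda$ is a linear functional of $\varphi$ with coefficients independent of $p$. Since $\Gamma$ has mean zero, we obtain $\Gamma=\kappa b\sigma_1\sigma_2\sigma_3$ with $\kappa=\alpha p^4\lambda$.

It remains to show that $\lambda\ne0$ at $p=0$. There, $\varphi$ is a function of the entry queues plus $\sum_\tau\psi(\zeta_\tau)$, where

$$\psi(i)=\sum_{t\ge0}\alpha^t(i-t)^+.$$

Put $\tau_4=\tau_1\tau_2\tau_3$. When all four senders deliver, queue $\tau$ receives a sum of independent indicators with means $(1+\sigma_j\tau_j)/8$. Its expected value of $\psi$ is multilinear in these means, and the coefficient of their product is

$$\Theta=\sum_{i=0}^4(-1)^i\binom4i\psi(\min(i,B)).$$

Summing over the eight queues gives $\lambda=\Theta/8^3$. Direct evaluation yields

$$\Theta=\begin{cases}-1,&B=1,\\ 2+3\alpha,&B=2,\\ -1-3\alpha^2,&B=3,\\ \alpha(1-\alpha)^2,&B\ge4,\end{cases}$$

which is never zero. □

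**Proof of Lemma 5.3.** The content of an entry queue in $y_t$ never increases with $t$. When positive, it decreases after each coin that shows tails. The probability that it is nonzero thus tends to zero, uniformly over scenarios and initial states.

Suppose an exit queue holds at least two jobs at time $t$. Consider the last earlier time, if any, at which it held at most one. This shows that one of two events has occurred:

1. For some $j\ge1$, at least $j+1$ jobs were sent to the cell's exit queues in the last $j$ periods.
2. At least $t-B$ jobs were sent to them in the first $t$ periods.

A cell has five possible senders per period: three streams and two entry queues. Any $r$ distinct deliveries, each specified by sender, cell and period, all occur with probability at most $p^r$. The first event therefore has probability at most

$$\sum_{j\ge1}32^jp^{j+1}\le64p^2.$$

The same union bound shows that it occurs for two given cells with probability at most $(64p^2)^2$. The second event has probability at most $32^tp^{t-B}$, which tends to zero. Taking $t_0$ large enough proves both claims. □

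**Proof of Lemma 5.4.** Let $x$ and $\bar x$ differ in one queue. Run the two systems with common arrival and routing variables, using an optimal policy from $x$. From $\bar x$, simulate the first system and copy its decisions. If the altered queue belongs to a scheduling server, let that server take any admissible action instead. This control is nonanticipating, so it costs at least $J^*(\bar x)$.

The two states can differ only at the altered queue, the other queue of its scheduling server if there is one, and the exit queues that these feed. There are at most $8D+2$ such queues. By symmetry,

$$|J^*(x)-J^*(\bar x)|\le\frac{(8D+2)B}{d(1-\alpha)}.$$

The Efron–Stein inequality bounds $\operatorname{Var}_cJ^*$ by $d$ times the square of the right side. The remaining inequality is Cauchy–Schwarz. □
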